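\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

\title{Incremental--Decremental Maximization with\\ Many Standards and Few Conversions per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental--decremental maximization models the conversion of an infrastructure from one technological standard to another. We consider any number of coexisting standards whose shares of the infrastructure change online, by one element per step and in any direction. For fractionally subadditive (XOS) utilities, we give a deterministic algorithm that converts at most $15$ elements in every step and always stays within a constant factor of the optimum for the current shares. The constant is large, but it does not depend on the number of standards, the number of elements, or the range of the utilities. For monotone submodular utilities, the algorithm runs in polynomial time. Extra conversions are necessary: with two per step, no deterministic online algorithm has a bounded competitive ratio, even for five standards with modular utilities. For the original problem, with two standards and one conversion per step, we obtain a competitive ratio of $5$ for all monotone subadditive utilities.
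\end{abstract}

\section{Introduction}

Incremental--decremental maximization was introduced by Disser, Klimm, Lutz and Strubberg~\cite{DKLS} to describe an infrastructure that has to stay in service while it is being upgraded. The infrastructure is a set $E$ of $n$ elements, such as pipes or cell towers. They are converted one by one from an old standard to a new one, and each standard draws utility from the elements that currently operate under it. For monotone submodular utilities, Disser et al.\ find an order of conversion that is within a factor of $1+\frac{\e}{\e-1}$ of the optimum at every stage.

Many infrastructures do not undergo a single transition between two standards. A mobile network runs several generations side by side, and a pipeline network may be divided among natural gas, hydrogen and carbon dioxide. The shares follow demand and regulation, so they are not known in advance and may both grow and shrink. We ask whether such an infrastructure can be kept close to optimal while working on only a few elements at a time, and whether this becomes harder as the number of standards grows.

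Formally, there are $m$ \emph{standards} with monotone utilities $f_1,\dots,f_m\colon 2^E\to\R_{\ge0}$, where $f_i(\emptyset)=0$. A \emph{quota vector} $k=(k_1,\dots,k_m)$ consists of non-negative integers with sum~$n$. An \emph{allocation} for $k$ is a partition $S=(S_1,\dots,S_m)$ of $E$ with $|S_i|=k_i$. Its value is $f(S):=\sum_i f_i(S_i)$, and
\[
\OPT(k):=\max\{f(S) : S\text{ is an allocation for }k\}.
\]
A \emph{schedule} is a sequence of quota vectors $k^0,k^1,\dots$ in which each \emph{step} $i\to j$ lowers $k_i$ by one and raises $k_j$ by one. An online algorithm chooses an allocation $S^t$ for $k^t$ without knowing the later steps. It uses \emph{$r$ conversions per step} if, for every $t\ge1$, at most $r$ elements have different standards in $S^{t-1}$ and $S^t$. It is \emph{$\rho$-competitive} if $\rho f(S^t)\ge\OPT(k^t)$ for all schedules and all $t\ge0$. The problem of~\cite{DKLS} is the case $m=2$, $r=1$ with the \emph{one-way schedule} $(n,0),(n-1,1),\dots,(0,n)$.

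A function is \emph{fractionally subadditive}, or \emph{XOS}, if it is the maximum of finitely many non-negative additive functions. This class contains the monotone submodular functions~\cite{LLN}. It also contains every function that maps $S$ to the largest weight of a feasible subset of $S$ in a packing problem, such as matching, set packing or knapsack. Every XOS function $f$ is \emph{subadditive}, that is, $f(S\cup T)\le f(S)+f(T)$. It is also \emph{accountable}~\cite{BDGH}, that is, every non-empty $S$ has an element whose removal costs at most $f(S)/|S|$.

\subsection{Our Results}

We begin with the original problem. The guarantees for the double-greedy algorithm of~\cite{DKLS} require a positive generic submodularity ratio, which already excludes the XOS function $S\mapsto\max\{|S\cap\{a\}|,|S\cap\{b,c\}|\}$. A short argument shows that subadditivity is enough if running time is not restricted.

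\begin{theorem}\label{thm:two}
For two standards with monotone subadditive utilities and the one-way schedule, there is a deterministic $5$-competitive algorithm with one conversion per step.
\end{theorem}

Our main result is that, once a constant number of conversions per step is allowed, neither the number of standards nor the uncertainty about the schedule costs more than a constant factor.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho$ and a deterministic online algorithm that is $\rho$-competitive and uses $15$ conversions per step, for any number of standards with XOS utilities. If the utilities are monotone submodular and given by value oracles, each step takes time polynomial in $n$ and $m$.
\end{theorem}

Both guarantees hold in every single step, also against an adversary who sees the allocations. The utility $f_i$ is not needed until standard $i$ first has a positive quota, so new standards may be revealed over time. Our analysis gives $\rho<2^{31}$. We have not optimized this constant; the point is that it is independent of the instance.

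Every monotone subadditive function lies within a factor of $O(\log n)$ of an XOS function~\cite{BR}. Running the algorithm on these approximations gives the following.

\begin{corollary}\label{cor:sub}
For any number of standards with monotone subadditive utilities, there is a deterministic $O(\log n)$-competitive online algorithm with $15$ conversions per step.
\end{corollary}

Our lower bounds show that Theorem~\ref{thm:main} needs the extra conversions, that some constant loss is unavoidable, and that the theorem does not extend to accountable utilities.

\begin{theorem}\label{thm:lower}
The competitive ratio of every deterministic online algorithm with $r$ conversions per step is
\begin{itemize}
\item[(i)] unbounded for $r=1$ and three modular utilities;
\item[(ii)] unbounded for $r=2$ and five modular utilities;
\item[(iii)] at least $6/5$ for any constant $r$ and four XOS utilities;
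\item[(iv)] at least $n/(2r)$ for two monotone accountable utilities, even on the one-way schedule.
\end{itemize}
\end{theorem}

In particular, the least number of conversions per step that admits a constant deterministic competitive ratio for XOS utilities lies between $3$ and $15$. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
standards & conversions & utilities & \multicolumn{2}{l}{competitive ratio}\\
\midrule
$2$, one-way & $1$ & submodular & $\le 1+\frac{\e}{\e-1}$ & \cite{DKLS}\\
$2$, one-way & $1$ & subadditive & $\le5$ & Thm.~\ref{thm:two}\\
$2$, one-way & any constant & accountable & unbounded & Thm.~\ref{thm:lower}\\
\midrule
any number & $\le2$ & modular & unbounded & Thm.~\ref{thm:lower}\\
any number & $15$ & XOS & $O(1)$ & Thm.~\ref{thm:main}\\
any number & any constant & XOS & $\ge6/5$ & Thm.~\ref{thm:lower}\\
any number & $15$ & subadditive & $O(\log n)$ & Cor.~\ref{cor:sub}\\
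\bottomrule
\end{tabular}
\caption{Bounds for deterministic algorithms and monotone utilities. The lower part concerns arbitrary online schedules.}\label{tab}
\end{table}

The obstacle to Theorem~\ref{thm:main} is that repairs propagate. A step releases an element, the standard that takes it releases a less valuable one, and so on through all scales of value. The small scales cannot be ignored, since a few more steps may remove everything above them. Moreover, an XOS standard may profit from a released element only after replacing its entire set. Serving each scale separately would cost conversions for every scale.

We let standards place tokens on elements, and we allow many tokens to pile up on a valuable element. The $p$-th token on a pile of weight $w$ represents the value $w/p$. We charge its arrival or departure to just two scales determined by $w/p$, regardless of how many standards are interested in the element. A scale is rebuilt only when its charges exceed the work invested in it. The main part of the proof shows that these sparse charges account for all relevant losses, even though rebuilding is spread over many steps and is interrupted by work on other scales.

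\subsection{Related Work}

The closest work is that of Disser et al.~\cite{DKLS}. Besides the upper bound quoted above, they prove a lower bound of $2$ for submodular utilities and treat gross substitutes, bounded curvature and bounded generic submodularity ratio. Their randomized algorithm serves one of the two standards, chosen by a coin flip. Serving a single standard can lose a factor of $m$ in our setting.

If one of the two utilities vanishes, their problem becomes incremental maximization. Bernstein et al.~\cite{BDGH} obtain a constant ratio for accountable objectives by concatenating optimum solutions of geometrically growing size, an idea that we reuse in Section~\ref{sec:two}. Theorem~\ref{thm:lower}(iv) shows that their result has no deterministic analogue for two standards. XOS objectives under a growing knapsack constraint are studied in~\cite{DKLW}, and Bienkowski et al.~\cite{BBBCDL} improve on the greedy ratio for submodular objectives.

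A bound on the number of changes per step is also known as worst-case recourse. D\"utting et al.~\cite{DFLNZ} study it for submodular maximization under insertions of elements, and Balkanski et al.~\cite{Foresight} do so when the insertions are known in advance. With insertions and deletions, D\"utting et al.~\cite{DFLNSZ} obtain constant approximations, using constant recourse for a cardinality constraint and recourse logarithmic in the rank for a matroid. Solomon and Solomon~\cite{SS} maintain approximate weighted matchings with worst-case recourse proportional to the ratio between the largest and smallest weight. Feldman et al.~\cite{FKLS} treat more general constraints, but compare the total recourse with that of an offline solution. These results do not yield Theorem~\ref{thm:main}. Already for submodular utilities, our feasible sets of standard--element pairs are governed by two partition matroids, and one step can make $n$ pairs available or unavailable. For XOS utilities, the objective is not submodular.

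An allocation can be viewed as the outcome of a combinatorial auction. Bidding an additive function that supports an XOS utility, and giving each element to the highest bidder, goes back to Dobzinski et al.~\cite{DNS}. Their $2$-approximation processes bidders one at a time and has no departures. D\"utting and Kesselheim~\cite{DK} analyze repeated best responses of a fixed set of bidders, and Lykouris et al.~\cite{LST} bound the average welfare of a changing population of learning bidders. The shares $w/p$ are those of Rosenthal's potential~\cite{Ros}. Geometric levels that are rebuilt after sufficient damage are a standard tool in dynamic set cover~\cite{AAGPS,GKKP}; see~\cite{SU} for worst-case recourse in that problem.

\section{A Simple Algorithm for Two Standards}\label{sec:two}

As in~\cite{DKLS}, let $g$ be the utility of the old standard and $h$ that of the new one. A solution is an order of $E$, and its prefix $P_k$ of length $k$ has value $h(P_k)+g(E\setminus P_k)$. We write $\OPT_k$ for the best value of a set of size $k$. We use a cut-and-choose argument until the new standard dominates, and doubling afterwards.

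\begin{proof}[Proof of Theorem~\ref{thm:two}]
Exchanging $g$ and $h$ corresponds to reversing the order, so we may assume $h(E)\ge G:=g(E)$. Let $h^*(k):=\max\{h(S):|S|\le k\}$. Then $\OPT_k\le h^*(k)+G$. Let $q\ge1$ be smallest with $h^*(q)\ge G$, and let $A=\{x_1,\dots,x_q\}$ satisfy $h(A)=h^*(q)$.

Let $p\ge1$ be the first index with $h(\{x_1,\dots,x_p\})\ge G/2$. By subadditivity, we also have $h(\{x_p,\dots,x_q\})\ge G/2$. The function $g'(Y):=g(Y\cup(E\setminus A))$ is subadditive with $g'(A)=G$, so it has an index $p'$ with the same two properties. These properties survive a reversal of the numbering of $A$, so we may assume $p\le p'$.

Our order starts with $x_1,\dots,x_q$. Let $1\le k<q$. If $k\ge p$, then $h(P_k)\ge G/2$. Otherwise $k<p'$ and $g(E\setminus P_k)\ge G/2$. Since $\OPT_k\le2G$, the ratio is at most~$4$.

We continue with the missing elements of sets attaining $h^*(2q),h^*(4q),\dots$, taking $E$ itself once the size reaches $n$. For $k\ge q$, let $j\ge0$ be largest with $(2^{j+1}-1)q\le k$. Then $h(P_k)\ge h^*(2^jq)\ge G$. As $k\le4\cdot2^jq$, subadditivity gives $h^*(k)\le4h^*(2^jq)$. Hence $\OPT_k\le5h(P_k)$.
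\end{proof}

\section{A Deterministic Algorithm for Many Standards}\label{sec:main}

In this section, all utilities are XOS. Let $\Lambda:=\{2^j:j\in\mathbb Z\}$ and $v_i:=\max_{e\in E}f_i(\{e\})$. Standard $i$ is \emph{active} if $k_i\ge1$ and $v_i>0$. Inactive standards contribute nothing to any allocation. The symbols $\lambda,\mu,\beta$ always denote members of $\Lambda$.

\begin{definition}
A \emph{site} is a pair $x=(e,w_x)\in E\times\Lambda$. We call it a site of $e$ with \emph{weight} $w_x$. A \emph{bundle} $B$ is a set of sites of pairwise distinct elements. We write $E(B)$ for the set of these elements and $w(B)$ for the total weight. A bundle is \emph{$\alpha$-supported} for standard $i$ if $w(B')\le\alpha f_i(E(B'))$ for all $B'\subseteq B$.
\end{definition}

\begin{lemma}\label{lem:support}
For every standard $i$ and every $S\subseteq E$, there is a $1$-supported bundle $B$ for $i$ with $E(B)\subseteq S$ and $w(B)\ge f_i(S)/2$.
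\end{lemma}
\begin{proof}
Take an additive function in the representation of $f_i$ that attains $f_i(S)$, and round its positive entries on $S$ down to powers of two.
\end{proof}

We use a deterministic subroutine $\textsc{Select}(i,X)$. Given a finite set $X$ of sites, it returns a $2$-supported bundle $B\subseteq X$ for $i$ such that
\begin{equation}\label{eq:select}
w(O)\le2w(B)\qquad\text{for every $1$-supported bundle $O\subseteq X$ for $i$.}
\end{equation}
Such a bundle can be found by enumeration. The two factors of $2$ allow for an efficient implementation in Section~\ref{sec:submod}.

The algorithm maintains $n$ \emph{tokens}, of which standard $i$ owns $k_i$. A token is either \emph{idle} or lies on a site. The \emph{load} $\ell_x$ is the number of tokens on $x$, and $x$ is \emph{occupied} if $\ell_x\ge1$. A site is \emph{$\lambda$-open} if $w_x\ge\lambda$ and $\ell_x<w_x/\lambda$. Let $B_i(\lambda)$ be the output of $\textsc{Select}(i,X)$, where $X$ consists of the $\lambda$-open sites $(e,w)$ with $w\le f_i(\{e\})$. The \emph{offer} of an active standard $i$ is the largest $\lambda$ with $w(B_i(\lambda))\ge\lambda k_i$. It measures the value per token that $i$ can obtain at the current loads.

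\begin{lemma}\label{lem:offer}
The offer of an active standard $i$ exists and lies in $(v_i/(8n),v_i]$. If it is at most $\lambda$, then every $1$-supported bundle for $i$ that consists of $2\lambda$-open sites has weight less than $4\lambda k_i$.
\end{lemma}
\begin{proof}
For $\mu>v_i$, the bundle $B_i(\mu)$ is empty. Let $f_i(\{e\})=v_i$ and choose $w\in\Lambda\cap(v_i/2,v_i]$ and $\mu\in\Lambda\cap(w/(4n),w/(2n)]$. Loads are at most $n$, so $(e,w)$ is $\mu$-open. By~\eqref{eq:select}, $w(B_i(\mu))\ge w/2\ge\mu k_i$. This proves the first claim. The second follows from $w(B_i(2\lambda))<2\lambda k_i$ and~\eqref{eq:select}, because every site $(e,w)$ of a $1$-supported bundle has $w\le f_i(\{e\})$.
\end{proof}

Lifting a token from a site $x$, or putting one on it, changes $\ell_x$ between $p-1$ and $p$ for some $p\ge1$. The \emph{band} of this \emph{load change} is the $\beta$ with $\beta\le w_x/p<2\beta$.

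\begin{lemma}\label{lem:band}
Let $w_x\ge\beta$. If the load of $x$ passes from at most $w_x/(2\beta)$ to at least $w_x/\beta$, or vice versa, then $x$ undergoes at least $w_x/(2\beta)$ load changes of band $\beta$.
\end{lemma}
\begin{proof}
There is one for each integer $p\in(w_x/(2\beta),w_x/\beta]$, and $w_x/\beta$ is a positive integer.
\end{proof}

\subsection{The Token Algorithm}

A standard $i$ with offer $\lambda$ \emph{starts a bid of level $\lambda$} by giving each of its $k_i$ tokens an \emph{order} to go to a site of $B_i(\lambda)$, with at most $w_x/\lambda$ tokens sent to each site $x$. This is possible because the numbers $w_x/\lambda$ are integers with sum at least $k_i$. The orders are carried out one at a time. A token on a site \emph{belongs} to the bid that put it there.

Each standard is in one of four states. It is \emph{free} if it has no current bid. Otherwise it is \emph{installing} its current bid, has \emph{settled} after installing it, or is \emph{withdrawing} it. The \emph{level} of a standard that is not free is the level of its current bid. Installing and withdrawing standards are called \emph{busy}. When a standard becomes free, its tokens stay where they are.

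Every level $\lambda$ has two counters, both initially $0$. The counter $U_\lambda$ records placements of tokens, and $D_\lambda$ records damage. We set
\[
\eps:=1/128\qquad\text{and}\qquad K:=1024 .
\]

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Token algorithm.} In a step $i\to j$, execute four \emph{events}: first $\textsc{Transfer}(i,j)$, then three times \textsc{Move}. Every event ends with \textsc{Update}. Every load change of band $\beta$ adds $\eps$ to $D_{\beta/2}$ and $\eps$ to $D_{K\beta}$.

\medskip
$\textsc{Transfer}(i,j)$. Take any token of $i$, make it idle, cancel its order if it has one, and hand it to $j$. If $i$ has a level $\lambda$, add $5/4$ to $D_\lambda$. If $j$ has a level $\mu$, add $\eps$ to $D_\mu$.

\medskip
\textsc{Move}. Let $\lambda$ be the largest among the levels of the busy standards and the offers of the free active standards; if there are none, do nothing. If no standard is busy at level $\lambda$, a free standard with offer $\lambda$ starts a bid and becomes installing. Then a standard that is busy at level $\lambda$ carries out one order. The token is lifted from its site, if it has one. It is then either put on its target (a \emph{placement}), in which case $U_\lambda$ increases by~$1$, or left idle (a \emph{withdrawal}).

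\medskip
\textsc{Update}.
\begin{enumerate}
\item Installing standards without orders become settled.
\item Every level $\lambda$ with $D_\lambda>U_\lambda$ is \emph{reset}. Both counters are set to $0$, and the settled standards of level $\lambda$ become free. An installing standard of level $\lambda$ becomes withdrawing: its orders are cancelled, and each token belonging to its current bid gets the order to become idle.
\item Withdrawing standards without orders and standards with quota $0$ become free.
\end{enumerate}
\end{minipage}}
\medskip

Thus level $\lambda$ watches two bands. Band $2\lambda$ detects that a site which was unavailable to it is being vacated. Band $\lambda/K$ detects that a site which it uses is becoming crowded.

To initialize, we give all tokens, idle, to an auxiliary standard with utility $0$, declare all standards free, and simulate $n$ steps that lead to $k^0$. We refer to the situation after $s$ events, including the simulated ones, as \emph{moment $s$}, and write $U_\lambda(s)$, $k_i(s)$ and so on. A bid is started \emph{at moment $u$} if this happens in event $u+1$, so that its level is the offer at moment $u$. Let $a_\lambda(s)$ be the last moment up to $s$ that directly follows a reset of $\lambda$, or $0$ if there is none. The counters $U_\lambda(s)$ and $D_\lambda(s)$ record exactly the events between $a_\lambda(s)$ and $s$.

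The following facts hold at every moment $s$ by construction.
\begin{itemize}
\item[(F1)] We have $0\le D_\lambda\le U_\lambda$ for all $\lambda$.
\item[(F2)] If a standard is installing or settled at level $\lambda$, its current bid was started at moment $a_\lambda(s)$ or later.
\item[(F3)] A standard that is not free is active, and a busy standard has an order.
\end{itemize}

\subsection{From Tokens to Allocations}

Let $W$ be the total weight of the occupied sites. Let $v$ be the largest $v_i$ of an active standard, or $0$ if no standard is active.

\begin{lemma}\label{lem:alloc}
Alongside the token algorithm, one can maintain an allocation whose value after each step is at least $\max\{W/8,v\}$, using $15$ conversions per step.
\end{lemma}
\begin{proof}
We maintain a bijection between tokens and elements and say that each token \emph{carries} its element. Let $A$ be the allocation that gives each element to the owner of its carrier. We keep the following invariant: if an element has an occupied site, then its carrier lies on its heaviest occupied site. Consequently, a token that does not lie on a site of the element it carries is carrying an element without occupied sites.

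Suppose that a token $\tau$ is lifted from a site of $e$. The invariant can fail only if $\tau$ carries $e$ and $e$ still has an occupied site. We then let $\tau$ exchange elements with a token on the heaviest such site. Suppose next that an idle token $\tau$ is put on a site of $e$. If the invariant fails, this site is the heaviest occupied site of $e$, and we let $\tau$ exchange elements with the carrier of $e$. In both cases, the other exchanged element has no occupied site, so the invariant is restored.

A \textsc{Move} thus involves at most three tokens. A \textsc{Transfer} involves at most two, including the one that changes its owner. Hence $A$ changes in at most $2+3\cdot3=11$ elements per step.

We claim that the tokens of a standard belong to at most two bids, and to at most one if the standard is free. Indeed, starting a bid adds one bid, and all tokens of the standard get an order. Tokens that it receives later are idle. If the standard settles, only the new bid has tokens left. If it finishes withdrawing, the new bid has none left. The claim follows by induction.

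Call a site \emph{top} if it is the heaviest occupied site of its element. The weights of the sites of one element are distinct powers of two, so the top sites have total weight at least $W/2$. The top sites of the elements of $A_i$ hold tokens of $i$. By the claim, they are contained in two $2$-supported bundles for $i$, so their total weight is at most $4f_i(A_i)$. This gives $f(A)\ge W/8$.

If $f(A)\ge v$, we output $A$. Otherwise, choose an active $i$ and an element $e$ with $f_i(\{e\})=v$, and output the allocation obtained from $A$ by exchanging $e$ with an element of $A_i$. It has value at least $v>f(A)$. Each output differs from $A$ in at most two elements, so consecutive outputs differ in at most $2+11+2=15$.
\end{proof}

\subsection{Bounding the Competitive Ratio}

It remains to show that $\OPT=O(W+v)$ after each step. To compare different moments, we use a count of tokens that depends only on the loads and changes slowly:
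\[
N_\lambda:=\sum_x\max\Bigl\{0,\ \min\Bigl\{\ell_x,\ \frac{4w_x}{\lambda},\ \frac{2Kw_x}{\lambda}-\ell_x\Bigr\}\Bigr\}.
\]

\begin{lemma}\label{lem:N}
An event changes $N_\lambda$ by at most $2$. At every moment, $\sum_\lambda\lambda N_\lambda\le44W$.
\end{lemma}
\begin{proof}
An event causes at most two load changes, and each alters $N_\lambda$ by at most $1$. Consider the contribution of an occupied site $x$ to $\sum_\lambda\lambda N_\lambda$. The levels $\lambda\le4w_x/\ell_x$ contribute at most $\lambda\ell_x$ each, and hence at most $8w_x$ together. The levels $\lambda\ge2Kw_x/\ell_x$ contribute nothing. In between, there are at most $\log_2(K/2)=9$ levels, and each contributes at most $4w_x$.
\end{proof}

We first show that the resets keep the counters in proportion to the tokens that are actually useful. Write $U_{\ge\lambda}:=\sum_{\mu\ge\lambda}U_\mu$.

\begin{lemma}\label{lem:U}
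At every moment and for every $\lambda$, we have $U_{\ge\lambda}\le5N_\lambda$.
\end{lemma}
\begin{proof}
Fix a moment $s$ and a level $\mu$. Call a token \emph{$\mu$-live} if it belongs to the current bid of a standard that is installing or settled at level $\mu$.

Consider a site $x$ with a $\mu$-live token. Among the bids with a $\mu$-live token on $x$, take the one started last, say at moment $u$. By (F2), $u\ge a_\mu(s)$. No standard was busy at level $\mu$ at moment $u$, so the tokens of the other such bids were already on $x$. Since $x$ was $\mu$-open at moment $u$ and the last bid sends at most $w_x/\mu$ tokens to it, we have
\begin{equation}\label{eq:live}
w_x\ge\mu,\qquad \ell_x(u)<w_x/\mu,\qquad x\text{ holds at most }2w_x/\mu\text{ $\mu$-live tokens}.
\end{equation}

Between $a_\mu(s)$ and $s$, let there be $y$ transfers away from standards of level $\mu$ and $b$ load changes of band $\mu/K$. By (F1),
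\[
\tfrac54y+\eps b\le D_\mu\le U_\mu .
\]
Each placement counted in $U_\mu$ creates a $\mu$-live token. As $\mu$ has not been reset since, this token stays $\mu$-live unless it is transferred. So there are at least $U_\mu-y$ such tokens.

Call a $\mu$-live token \emph{crowded} if its site $x$ has $\ell_x(s)>Kw_x/\mu$. By~\eqref{eq:live} and Lemma~\ref{lem:band}, such a site has undergone at least $Kw_x/(2\mu)$ load changes of band $\mu/K$ since $a_\mu(s)$, while it holds at most $2w_x/\mu$ $\mu$-live tokens. Hence at most $4b/K\le\frac45\eps b$ of the $\mu$-live tokens are crowded. The number of uncrowded ones is at least
\[
U_\mu-\tfrac45\bigl(\tfrac54y+\eps b\bigr)\ge U_\mu/5 .
\]

Finally, consider the uncrowded live tokens of all levels $\mu\ge\lambda$. A site $x$ that holds one of them has $\ell_x\le Kw_x/\lambda$, so its term in $N_\lambda$ equals $\min\{\ell_x,4w_x/\lambda\}$. By~\eqref{eq:live} and $\sum_{\mu\ge\lambda}2w_x/\mu=4w_x/\lambda$, it holds at most this many of them. Summing over the sites gives $N_\lambda\ge U_{\ge\lambda}/5$.
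\end{proof}

A moment is \emph{$\lambda$-quiet} if no standard is busy at a level of at least $\lambda$ and no free active standard has an offer of at least $\lambda$. Moment $0$ is $\lambda$-quiet for all $\lambda$. From now on, fix a moment $t$ at the end of a step. Let $s_\lambda\le t$ be the last $\lambda$-quiet moment, and set
\[
T_\lambda:=t-s_\lambda,\qquad Y_\lambda:=U_{\ge\lambda}(s_\lambda)+T_\lambda .
\]
Note that $s_\lambda\le s_{2\lambda}$. We will see that the value missed at level $\lambda$ is $O(\lambda Y_\lambda)$. The next lemma bounds the sum of these terms. The reason is that the algorithm can be occupied with high levels for a long time only if it accumulates many placements there.

\begin{lemma}\label{lem:Y}
We have $\sum_\lambda\lambda Y_\lambda\le77660\,W(t)+352\,v(t)$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and consider the $T=T_\lambda$ events between $s_\lambda$ and $t$. Since $t$ ends a step, at most $T/4$ of them are transfers and at least $3T/4$ are moves. Every one of these events but the first begins at a moment that is not $\lambda$-quiet. Hence at least $3T/4-1$ of them are placements or withdrawals at levels of at least $\lambda$.

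A standard that withdraws a bid has been busy ever since it started that bid. No standard is busy at a level of at least $\lambda$ at moment $s_\lambda$. So each of these withdrawals undoes a distinct placement made at the same level after $s_\lambda$. It follows that there are at least $3T/8-1/2$ placements at levels of at least $\lambda$.

Let $H:=\sum_{\mu\ge\lambda}(U_\mu-D_\mu)$. By (F1), $H(s_\lambda)\ge0$, and resets do not decrease $H$. The total damage added to all levels is at most $5/4+3\eps$ in a transfer and at most $4\eps$ in a move. Therefore
\[
H(t)\ge\frac{3T}{8}-\frac12-\frac54\cdot\frac T4-4\eps T=\frac{T}{32}-\frac12 .
\]
Lemma~\ref{lem:U} gives $H(t)\le5N_\lambda(t)$, so $T_\lambda\le160N_\lambda(t)+16$. By Lemmas~\ref{lem:U} and~\ref{lem:N},
\[
Y_\lambda\le5N_\lambda(s_\lambda)+T_\lambda\le5N_\lambda(t)+11T_\lambda\le1765N_\lambda(t)+176 .
\]
If $\lambda>v(t)$, then $t$ is $\lambda$-quiet by Lemma~\ref{lem:offer} and (F3). In this case $T_\lambda=0$ and the term $176$ can be dropped. We multiply by $\lambda$ and sum, using Lemma~\ref{lem:N} and $\sum_{\lambda\le v(t)}\lambda\le2v(t)$.
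\end{proof}

At moment $t$, many standards may be waiting with large offers or may have only partly installed their bids. We therefore bound the contribution of a standard to the optimum through its offer at a suitable earlier moment.

\begin{lemma}\label{lem:assign}
The standards that are active at moment $t$ can be partitioned into sets $I_\lambda$, $\lambda\in\Lambda$, and given moments $u_i\le t$, such that for every $\lambda$:
\begin{itemize}
\item[(a)] each $i\in I_\lambda$ is active with an offer of at most $\lambda$ at moment $u_i$, and $u_i\ge a_\lambda(s_\lambda)$;
\item[(b)] $\sum_{i\in I_\lambda}\max\{k_i(u_i),k_i(t)\}\le129\,Y_\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $i$ be active at moment $t$. Call $z\in[s_\lambda,t]$ a \emph{$\lambda$-witness} for $i$ if, at moment $z$, standard $i$ has quota $0$ or is settled at a level of at least $\lambda$. If $\lambda\le v_i/(8n)$, all offers and levels of $i$ exceed $\lambda$, so the $\lambda$-quiet moment $s_\lambda$ is a $\lambda$-witness. If $\lambda>\max_jv_j$, then $s_\lambda=t$ and there is no $\lambda$-witness. We put $i$ into $I_\lambda$ for the largest $\lambda$ for which it has a $\lambda$-witness.

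To prove (a), we choose a $\lambda$-witness $z_i$ and the moment $u_i$ in two cases.

First, suppose that $i$ is settled at level exactly $\lambda$ at some moment $z_i\in[s_\lambda,t]$. Let $u_i$ be the moment at which this bid was started. The offer of $i$ at $u_i$ is $\lambda$, and (F2) gives $u_i\ge a_\lambda(z_i)\ge a_\lambda(s_\lambda)$.

Otherwise, let $z_i$ be any $\lambda$-witness. At moment $z_i$, standard $i$ has quota $0$ or is settled at a level of at least $2\lambda$. Since $i$ has no $2\lambda$-witness, we have $z_i<s_{2\lambda}$. For the same reason, $i$ is active at moment $s_{2\lambda}$ and is not settled at a level of at least $2\lambda$ at that moment. As $s_{2\lambda}$ is $2\lambda$-quiet, two possibilities remain. If $i$ is free at $s_{2\lambda}$, its offer is at most $\lambda$, and we set $u_i:=s_{2\lambda}$. If not, its current bid has level at most $\lambda$. This bid was not current at moment $z_i$, so it was started at a moment $u_i\ge z_i$. Either way, $u_i\ge s_\lambda\ge a_\lambda(s_\lambda)$, and (a) holds.

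We turn to (b). If $i\in I_\lambda$ has quota $0$ at $z_i$, let $c_i:=s_\lambda$. Otherwise, call its current bid at $z_i$ its \emph{witness bid}, and let $c_i$ be the minimum of $s_\lambda$ and the moment at which this bid was started. In all cases, $u_i\in[c_i,t]$.

Consider a token that $i$ owns at some moment of $[c_i,t]$. Either it is transferred to or from $i$ between $c_i$ and $t$, or $i$ owns it throughout. In the latter case $i$ has a witness bid, the token got an order when that bid was started, and the order was carried out by moment $z_i$. Hence $\max\{k_i(u_i),k_i(t)\}$ is at most the number of events between $c_i$ and $t$ that are transfers involving $i$ or placements of its witness bid.

We count these events for all $i\in I_\lambda$ together. An event after $s_\lambda$ is counted at most twice, which gives at most $2T_\lambda$. If $c_i<s_\lambda$, then the witness bid has some level $\mu\ge\lambda$ and is current from its start until $s_\lambda$, and $c_i\ge a_\mu(s_\lambda)$ by (F2). So each of its placements up to $s_\lambda$ contributes $1$ to $U_\mu(s_\lambda)$, and each transfer involving $i$ in this period contributes at least $\eps$ to $D_\mu(s_\lambda)$. The contributions of different standards are separate, since a transfer adds damage for each of its two standards. By (F1), the total count is at most $(1+1/\eps)\,U_{\ge\lambda}(s_\lambda)+2T_\lambda\le129\,Y_\lambda$.
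\end{proof}

We can now prove the main result, apart from the running time.

\begin{proof}[Proof of Theorem~\ref{thm:main}, competitive ratio]
Apply Lemma~\ref{lem:support} to the parts of an optimum allocation at moment $t$. This gives $1$-supported bundles $O_i$ for the active standards, on pairwise disjoint sets of elements, with $|O_i|\le k_i(t)$ and $\OPT\le2\sum_iw(O_i)$. For $i\in I_\lambda$, each site $x\in O_i$ is of one of the following types.
\begin{enumerate}
\item The site is occupied at moment $t$. Over all standards and levels, these sites weigh at most $W(t)$.
\item We have $w_x\le\lambda$. These sites of $O_i$ weigh at most $\lambda k_i(t)$.
\item The site is $2\lambda$-open at moment $u_i$. By Lemmas~\ref{lem:offer} and~\ref{lem:assign}(a), these sites of $O_i$ weigh at most $4\lambda k_i(u_i)$.
\item We have $w_x\ge2\lambda$, $\ell_x(u_i)\ge w_x/(2\lambda)$ and $\ell_x(t)=0$.
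\end{enumerate}
By Lemma~\ref{lem:assign}(b), the sites of types 2 and 3 of all $i\in I_\lambda$ weigh at most $645\,\lambda Y_\lambda$ together.

By Lemma~\ref{lem:band}, a site of type 4 undergoes at least $w_x/(4\lambda)$ load changes of band $2\lambda$ between $u_i\ge a_\lambda(s_\lambda)$ and $t$. The number of all load changes of this band between $a_\lambda(s_\lambda)$ and $t$ is at most
\[
D_\lambda(s_\lambda)/\eps+2T_\lambda\le128\,Y_\lambda .
\]
The bundles are disjoint, so the sites of type 4 of all $i\in I_\lambda$ weigh at most $512\,\lambda Y_\lambda$ together.

Let $\ALG$ be the value of the allocation from Lemma~\ref{lem:alloc}, so that $W(t)\le8\ALG$ and $v(t)\le\ALG$. With Lemma~\ref{lem:Y}, we conclude
\begin{align*}
\OPT&\le2W(t)+2\cdot1157\sum_\lambda\lambda Y_\lambda\\
&\le\bigl(16+2314\,(8\cdot77660+352)\bigr)\ALG\le1.44\cdot10^9\,\ALG .
\end{align*}
The bound on the number of conversions is part of Lemma~\ref{lem:alloc}.
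\end{proof}

\section{Submodular Functions}\label{sec:submod}

For submodular utilities, \textsc{Select} has a greedy implementation. We use that a submodular function given by a value oracle can be minimized in strongly polynomial time~\cite{Sch}.

\begin{proposition}\label{prop:select}
If $f_i$ is monotone submodular, then $\textsc{Select}(i,X)$ can be implemented in time polynomial in $n$ and $|X|$.
\end{proposition}
\begin{proof}
Start with $B=\emptyset$ and scan $X$ by non-increasing weight. Add a site whenever the result is a $2$-supported bundle for $i$. This test amounts to minimizing a submodular function.

Let $b\colon2^E\to\R_{\ge0}$ be the additive function that gives each element its weight in the final bundle $B$, and weight $0$ if it does not occur there. The function $\varphi:=2f_i-b$ is submodular. It is non-negative because $B$ is $2$-supported and $f_i$ is monotone. Hence $\varphi$ is subadditive.

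Let $O\subseteq X$ be a $1$-supported bundle. Let $O_1$ consist of the sites $(e,w)\in O$ with $b(\{e\})\ge w$, and let $O_2:=O\setminus O_1$. Clearly $w(O_1)\le w(B)$. When a site $x=(e,w_x)\in O_2$ was scanned, $B$ contained no site of $e$, and $x$ was nevertheless rejected. So there is a set $Z_x\ni e$ with $2f_i(Z_x)<b(Z_x\setminus\{e\})+w_x$, and in particular $\varphi(Z_x)<w_x$. For $Z:=\bigcup_{x\in O_2}Z_x$, we obtain
\[
2w(O_2)-w(B)\le2f_i(Z)-b(Z)=\varphi(Z)\le\sum_{x\in O_2}\varphi(Z_x)\le w(O_2).
\]
Thus $w(O_2)\le w(B)$, which proves~\eqref{eq:select}.
\end{proof}

By Lemma~\ref{lem:offer}, an offer can be computed with $O(\log n)$ calls to \textsc{Select}, each on $O(n\log n)$ sites. By the same lemma and (F1), only $O(m\log n)$ levels have non-zero counters. Hence each event takes polynomial time, and so does the initialization. This completes the proof of Theorem~\ref{thm:main}.

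\section{Lower Bounds}

For $e\in E$, let $\chi_e(S):=|S\cap\{e\}|$. As the algorithm is deterministic, the schedule may depend on its earlier allocations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $E=\{a,b\}$, $f_1=\chi_a$, $f_2=f_3=0$ and $k^0=(0,1,1)$. Take a step from the standard that holds $b$ to standard $1$. With one conversion, standard $1$ receives $b$. The value is $0$, and the optimum is $1$.

(ii) Let $M>1$, $E=\{a_1,a_2,b\}$, $k^0=(0,0,1,1,1)$ and
\[
f_1=\chi_{a_1},\qquad f_2=\chi_{a_2},\qquad f_3=M^2\chi_b,\qquad f_4=M\chi_b,\qquad f_5=0 .
\]
Suppose that the algorithm has a ratio below $M$. Then standard $3$ initially holds $b$. By symmetry, we may assume that standard $4$ holds $a_1$ and standard $5$ holds $a_2$. After the step $3\to2$, the optimum is $M+1$, so standard $4$ must receive $b$ and give up $a_1$. This uses both conversions, so $a_2$ stays with standard $5$ and $a_1$ goes to standard $2$. After the further step $4\to5$, the optimum is $1$. A positive value requires that $a_2$ enters standard $2$, that $a_1$ leaves it, and that $b$ leaves standard $4$. These are three conversions, a contradiction.

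(iii) Let $E$ consist of two elements $e_1,e_2$ and two further disjoint sets $A_1,A_2$ of size $q$. Let
\[
f_1=\chi_{e_1},\qquad f_2=\chi_{e_2},\qquad f_3(S)=\max_{j\in\{1,2\}}\bigl(\chi_{e_j}(S)+|S\cap A_j|/q\bigr),\qquad f_4=0,
\]
and $k^0=(0,0,q+1,q+1)$. By symmetry, we may assume that standard $3$ initially holds at most $(q+1)/2$ elements of $A_2$. After the step $4\to1$, the optimum is $3$. If standard $1$ does not receive $e_1$, the algorithm has value at most $2$. If it does, the value is at most $2+\bigl((q+1)/2+r\bigr)/q$, which tends to $5/2$ as $q\to\infty$.

(iv) Let $E=\{1,\dots,n\}$, and let $f_1(S)=f_2(S)$ be the largest $j\ge0$ with $\{1,\dots,j\}\subseteq S$. These functions are monotone. They are accountable, since removing the largest element of $S$ costs $1=f_1(S)/|S|$ if $S$ is an initial segment, and nothing otherwise. The optimum is always at least $n/2$. Some step of the one-way schedule converts element $1$. Both before and after this step, the value of the algorithm is the length of the initial segment held by the standard that has element $1$. All elements of the shorter of these two segments are converted in the step, so one of the two values is at most $r$.
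\end{proof}

\section{Discussion}

We have shown that, for XOS utilities, a constant number of conversions per step keeps an infrastructure within a constant factor of the optimum, for any number of standards and any schedule. Several questions remain.

The first concerns the constants. Our competitive ratio is far from the lower bound of $6/5$, and we do not know how small it can be made with a larger constant number of conversions. We also do not know the least number of conversions that admits a constant ratio, beyond the range from $3$ to $15$.

The second concerns subadditive utilities. Theorem~\ref{thm:two} gives a constant ratio for two standards and the one-way schedule, whereas Corollary~\ref{cor:sub} loses a logarithmic factor. This loss arises in Lemma~\ref{lem:support}, so removing it seems to require a substitute for supported bundles.

Finally, our lower bounds are for deterministic algorithms. It would be interesting to know whether randomization achieves a ratio independent of $m$ with only two conversions per step, and whether Theorem~\ref{thm:main} extends to elements with different conversion costs.

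\end{document}
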